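\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\pU}{\hat p^{\pi_U}}
\newcommand{\eps}{\varepsilon}

\title{Predictive Kullback--Leibler Regret and Recurrence in Location Models:
A Corrected Identity and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform-prior predictive density in a location model under
Kullback--Leibler loss. For infinitely divisible noise, Takanashi and McAlinn
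state that its Bayes regret equals the Dirichlet energy of the square root of
the marginal density. They conclude that it is admissible exactly when an
associated process is recurrent. Neither statement can be proved at full
strength, because both are false. The identity fails for Gaussian noise, and
there is a recurrent infinitely divisible model with finite risk in which the
rule is inadmissible. We prove corrected statements by elementary arguments,
for arbitrary noise densities. An exact entropy--energy identity with a
remainder follows from one symmetrization. Transience yields an explicit
dominating rule. Recurrence is equivalent to the absence of an improvement
with bounded density ratio. An integral test on the tails gives unrestricted
admissibility, and recovers the conclusions claimed for Cauchy and stable
noise and for finite-variance densities with finite risk.
\end{abstract}

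\noindent\textbf{Keywords:} Predictive density, Kullback--Leibler regret,
Admissibility, Dirichlet form, Recurrence, Doob transform.

\section{Introduction}

A basic problem of prediction is to observe $X=\theta+\eps$ and report a
density for an independent replicate $Y=\theta+\eps'$, with performance
measured by Kullback--Leibler (KL) risk. The usual benchmark is the formal
Bayes rule $\pU$ for Lebesgue measure on $\theta\in\R^d$. Its risk is
constant, and the question is whether some other rule does uniformly better.

The benchmark is also the transition density of a symmetric random walk. For
infinitely divisible (ID) noise, this walk is a L\'evy process observed at
integer times. The main theorem of \citet[Theorem~1]{TM26} equates the Bayes
regret of $\pU$ under a prior $\pi$ with the Dirichlet energy of
$\sqrt{M^\pi}$ for that process, where $M^\pi$ is the marginal density of
$X$. Their Theorem~2 deduces that $\pU$ is admissible if the process is
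recurrent and inadmissible if it is transient.

We do not prove these statements as written, since \emph{the identity is
false, and so is the implication from recurrence to admissibility}. With
standard normal noise and a standard normal prior on $\R$, the regret is
$\frac12\log\frac43=0.1438\ldots$ and the energy is $\frac18$
(Proposition~\ref{prop:gauss}). For a suitable mixture of exponential
densities, the process is recurrent and $\pU$ has finite risk, yet an explicit
rule has smaller risk at every $\theta$ (Theorem~\ref{thm:counter}).

What is true has short proofs. Theorem~\ref{thm:identity} is an exact
replacement for the identity. Theorem~\ref{thm:adm} proves the transient half
of the dichotomy in full. It proves the recurrent half for every model if
competitors are bounded by a multiple of $\pU$, and for every competitor if
the tails are regular. Infinite divisibility is not needed. Neither are
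large-deviation rate functions or the necessity of Blyth's condition. Beyond
textbook analysis, the only input to these two theorems is the Chung--Fuchs
recurrence test.

\textit{Related work.}
\citet{Brown71} connected admissibility with recurrence for a normal mean; he
too needed a regularity condition in the recurrent direction. Gaussian
prediction is treated by \citet{Komaki01}, \citet{GLX06} and \citet{BGX08}.
\citet{Eaton92} derived admissibility from recurrence in quadratically regular
problems, and \citet{HR99} moved his chain to the sample space. Our proof of
Theorem~\ref{thm:adm}(ii) adapts Eaton's quadratic bound. An earlier version
of the identity examined here appears in \citet{TM23}, where the construction
of a dominating rule is left open.

The closest positive results are those of \citet{LK26}. For Gamma scale models
and shifted exponential location models with $d\ge3$, they obtain dominating
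generalized Bayes rules from the potential of a random walk, using a coupling
available in those families. For Gamma models with $d=2$, they prove
admissibility by bounding the Bayes regret by a translation energy of the
prior. Our Lemma~\ref{lem:blyth} is a bound of the same kind. Our dominating
rule also uses a potential, but applies it to the benchmark directly as a Doob
transform. This needs no coupling, though the rule is not claimed to be
generalized Bayes. Its gain is the expression $\log(u/Qu)$ of \citet{DV75},
which \citet{TM26} use in a variational formula. Our radial priors modify
Brown's test functions, a version of which also appears in \citet{TM26}.
Recurrent walks with very large steps go back to \citet{Shepp64}.

\section{Main Results}

Section~\ref{sec:risk} sets up the risk comparison.
Section~\ref{sec:energy} states the corrected identity and the admissibility
theorem, and Section~\ref{sec:app} applies the latter.
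Sections~\ref{sec:gauss} and~\ref{sec:counter} give the two counterexamples.
All proofs are in the Appendix.

\subsection{Risk differences and Blyth's method}\label{sec:risk}

Let $\eps,\eps'$ be independent, each with Lebesgue density $f$ on $\R^d$ and
characteristic function $\varphi$. The benchmark is
\[
\pU(y|x)=q(y-x),\qquad q(z)=\int f(t)f(t+z)\,dt,
\]
where $q$ is the even density of $\eps'-\eps$. A predictive density $\hat p$
has risk
\[
R(\theta,\hat p)=\E_\theta\log\frac{f(Y-\theta)}{\hat p(Y|X)}\in[0,\infty].
\]
It \emph{dominates} $\pU$ if its risk is nowhere larger and somewhere smaller.
The benchmark is \emph{admissible} if no rule dominates it.

Write $R_0$ for the constant risk of $\pU$. If $R_0=\infty$, the rule
$\hat p(y|x)=f(y)$ dominates, because its risk at $\theta=0$ is zero. So only
$R_0<\infty$ is of interest. A sufficient condition for it, checked in
Appendix~\ref{app:markov}, is
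\begin{equation}\label{eq:finite}
\int f\log_+f<\infty\quad\text{and}\quad\E\log(1+|\eps|)<\infty .
\end{equation}
When $R_0<\infty$, the gain of $\hat p$ over the benchmark is
\[
\Delta(\theta)=R_0-R(\theta,\hat p)=\E_\theta\log r(X,Y),
\qquad r(x,y)=\frac{\hat p(y|x)}{q(y-x)} .
\]

We use a form of the method of \citet{Blyth51} in which no Bayes rule has to
be computed. Put $\Phi(a,b)=a\log(a/b)-a+b$. This is nonnegative and vanishes
only when $a=b$.

\begin{lemma}\label{lem:blyth}
Let $R_0<\infty$. Suppose that there are positive integrable functions $\pi_n$
with $\pi_n\to1$ pointwise and
\[
H(\pi_n):=\iint\Phi\bigl(\pi_n(\theta),\pi_n(x)\bigr)f(x-\theta)\,d\theta\,dx
\longrightarrow0 .
\]
Then $\pU$ is admissible.
\end{lemma}

\subsection{Relation between Bayes risk difference and Dirichlet form}
\label{sec:energy}

For a probability measure $\pi$, let
\[
M^\pi(x)=\int f(x-\theta)\,\pi(d\theta),\qquad
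J^\pi(x,y)=\int f(x-\theta)f(y-\theta)\,\pi(d\theta).
\]
The Bayes rule is $\hat p^\pi(y|x)=J^\pi(x,y)/M^\pi(x)$, and the regret of the
benchmark is
\begin{equation}\label{eq:D}
D(\pi)=\int\KL\bigl(\hat p^\pi(\cdot|x)\,\big\|\,\pU(\cdot|x)\bigr)M^\pi(x)\,dx
=\iint J^\pi(x,y)\log\frac{J^\pi(x,y)}{M^\pi(x)q(y-x)}\,dx\,dy .
\end{equation}
When $R_0<\infty$, this is the difference between the Bayes risks of $\pU$ and
$\hat p^\pi$.

Let $Qu(x)=\int u(y)q(y-x)\,dy$, and let $\hat u$ be the unitary Fourier
transform of $u\in L^2(\R^d)$. The random walk with step density $q$ has
Dirichlet form
\[
\En_1(u)=\langle u,u-Qu\rangle=\int(1-|\varphi|^2)\,|\hat u|^2\,d\xi .
\]
For ID noise, $|\varphi|^2=e^{-\psi}$, and the associated L\'evy process has
Dirichlet form $\En(u)=\int\psi\,|\hat u|^2\,d\xi$. Theorem~1 of \citet{TM26}
is the assertion $D(\pi)=\En(\sqrt{M^\pi})$. The following holds instead.

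\begin{theorem}\label{thm:identity}
Let $f$ be any density and $\pi$ any probability measure. Let $K^\pi$ be the
probability density on $\R^d\times\R^d$ proportional to
$\sqrt{M^\pi(x)}\,q(y-x)\sqrt{M^\pi(y)}$. Then, with values in $[0,\infty]$,
\begin{equation}\label{eq:identity}
D(\pi)=-\log\bigl\{1-\En_1(\sqrt{M^\pi})\bigr\}+\KL(J^\pi\,\|\,K^\pi).
\end{equation}
In particular, $D(\pi)>\En_1(\sqrt{M^\pi})$.
\end{theorem}

So the asserted equality also fails, for every prior, if it is read with the
one-step form $\En_1$.

The admissibility question can be answered without any such identity. Call the
model \emph{recurrent} or \emph{transient} according to the type of the walk
with step density $q$. For ID noise this is also the type of the L\'evy
process. We measure the tails of the noise by
\[
L(\rho)=\E\log^2(1+|\eps|/\rho),\qquad\rho>0 .
\]

\begin{theorem}\label{thm:adm}
Let $f$ be any density with $R_0<\infty$.
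\begin{itemize}
\item[(i)] If the model is transient, then $\pU$ is dominated by
\begin{equation}\label{eq:doob}
\hat p(y|x)=q(y-x)\frac{u(y)}{Qu(x)},\qquad
u=2-\exp\Bigl(-\sum_{n\ge0}Q^n1_B\Bigr),
\end{equation}
where $B$ is the unit ball. This rule satisfies $\hat p\le2\pU$.
\item[(ii)] If the model is recurrent, then no rule bounded by a constant
multiple of $\pU$ dominates $\pU$.
\item[(iii)] The benchmark is admissible among all rules if
\begin{equation}\label{eq:test}
\int_1^\infty\frac{d\rho}{\rho^{d+1}L(\rho)}=\infty .
\end{equation}
\end{itemize}
In particular, admissibility is equivalent to recurrence whenever, for some
constant $C$,
\begin{equation}\label{eq:regular}
L(1/|\xi|)\le C\bigl(1-|\varphi(\xi)|^2\bigr)
\quad\text{for all small }\xi\ne0 .
\end{equation}
\end{theorem}

\subsection{Application to particular distributions}\label{sec:app}

\begin{corollary}\label{cor:dim}
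If $d\ge3$, the benchmark is inadmissible for every density $f$. If $d\le2$,
$R_0<\infty$ and $\Prob(|\eps|>t)=O(t^{-d})$, it is admissible. Hence, for
noise with finite variance and $R_0<\infty$, it is admissible exactly when
$d\le2$.
\end{corollary}

Vectors with independent exponential, Gamma, inverse Gaussian or Gumbel
coordinates have finite variance and satisfy \eqref{eq:finite}. The corollary
also gives admissibility in some cases of infinite variance, such as
half-Cauchy noise on $\R$ and Student noise with two degrees of freedom on
$\R^2$.

\begin{corollary}\label{cor:stable}
For isotropic Cauchy noise on $\R^d$, the benchmark is admissible exactly when
$d=1$. For $\alpha$-stable noise on $\R$, of any skewness, it is admissible
exactly when $\alpha\ge1$.
\end{corollary}

These are the conclusions of Corollaries~1--3 of \citet{TM26}, for noise with
a Lebesgue density and finite risk. We do not treat their lattice (Poisson)
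example or their separate theorem on $\mathcal A$-harmonic priors.

\subsection{The Gaussian case}\label{sec:gauss}

\begin{proposition}\label{prop:gauss}
Let $\eps\sim\mathcal N_d(0,vI)$ and $\pi=\mathcal N_d(0,\tau I)$, with $v>0$
and $\tau\ge0$. Put $s=v/(v+\tau)$. Then
\[
D(\pi)=-\frac d2\log\Bigl(1-\frac s2\Bigr),\qquad
\En(\sqrt{M^\pi})=\frac{d\,s}4,\qquad
\En_1(\sqrt{M^\pi})=1-\Bigl(1+\frac s2\Bigr)^{-d/2}.
\]
\end{proposition}

Thus $D(\pi)>\En(\sqrt{M^\pi})$ for all of these priors, which contradicts
Theorem~1 and Lemma~2 of \citet{TM26}. The ratio of the two sides depends on
$\tau$, so no normalization of the form restores equality. One invalid step in
their proof is the passage from (S2) to (S3), which takes a derivative at time
$0$ to be the value at time $1$.

Here the remainder in \eqref{eq:identity} is $-\frac d2\log(1-s^2/4)$, and
$D(\pi)/\En_1(\sqrt{M^\pi})\to1$ as $\tau\to\infty$. The constant $1$ in the
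inequality of Theorem~\ref{thm:identity} is therefore best possible.

\subsection{A recurrent model with an inadmissible benchmark}
\label{sec:counter}

The bound on competitors in Theorem~\ref{thm:adm}(ii) cannot simply be
dropped, and neither can condition \eqref{eq:regular}. Set $N_0=1$ and, for
$k\ge1$,
\[
N_k=\exp(N_{k-1}^4),\qquad a_k=\frac{2^{-k}}{\log N_k}=2^{-k}N_{k-1}^{-4}.
\]
Let $a_0=1-\sum_{k\ge1}a_k$, which is positive.

\begin{theorem}\label{thm:counter}
The density $f(z)=\sum_{k\ge0}a_kN_k^{-1}e^{-z/N_k}\,1_{\{z>0\}}$ on $\R$ is
bounded and infinitely divisible. The model is recurrent and $R_0<\infty$.
Nevertheless, for all sufficiently small $\kappa>0$, the rule
\[
\hat p(y|x)=(1-\eta(x))\,q(y-x)+\eta(x)\,g(y),\qquad
\eta(x)=\frac{\kappa}{\sqrt{1+|x|}},\quad g(y)=\frac1{2(1+|y|)^2},
\]
has strictly smaller risk than $\pU$ at every $\theta$.
\end{theorem}

The rule insures against a huge error in $X$. At parameter $\theta$ the
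insurance costs $O(|\theta|^{-1/2})$, while its expected logarithmic payoff
decays more slowly than every power of $|\theta|$.

\appendix
\bigskip
\begin{center}\textbf{\Large Appendix}\end{center}

\section{The benchmark as a Markov transition probability}\label{app:markov}

Let $S_n$ be the walk started at $0$ with step density $q$. Its steps have
characteristic function $|\varphi|^2$, which is continuous and less than $1$
away from the origin. We use the following classical facts
\citep[see][Sections~35 and~37]{Sato99}. The walk is either recurrent or
transient. If it is transient, then $\sum_n\Prob(S_n\in F)<\infty$ for every
bounded Borel set $F$. By the test of \citet{CF51}, in its form for symmetric
steps,
\begin{equation}\label{eq:CF}
\text{the walk is recurrent}\iff
\int_{|\xi|<1}\frac{d\xi}{1-|\varphi(\xi)|^2}=\infty .
\end{equation}
Finally, a L\'evy process is recurrent if and only if its restriction to
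integer times is.

We write
\[
d\mu=f(x-\theta)f(y-\theta)\,d\theta\,dx\,dy .
\]
The $(x,y)$-marginal of $\mu$ is $q(y-x)\,dx\,dy$. Hence, if $r=1$ holds
$\mu$-a.e., the probability densities $\hat p(\cdot|x)$ and $\pU(\cdot|x)$
agree for almost every $x$. Since $X$ has a density, the two risks then agree
at \emph{every} $\theta$, and $\hat p$ does not dominate.

To check \eqref{eq:finite}, let $V=\eps'-\eps$ and let $g_0$ be the
probability density proportional to $(1+|z|)^{-d-1}$. Then
\[
\log\frac{f(\eps')}{q(V)}\le\log_+f(\eps')-\log g_0(V)+\frac{g_0(V)}{q(V)} .
\]
The last term has mean at most $1$, and the other two are integrable under
\eqref{eq:finite}. So $R_0<\infty$.

\section{Proof of Theorem~\ref{thm:identity}}

Drop the superscript $\pi$. Since $\|\sqrt M\|_2=1$, the normalizing constant
of $K$ is
\[
Z=\langle\sqrt M,Q\sqrt M\rangle=1-\En_1(\sqrt M).
\]
It equals $\|f*\sqrt M\|_2^2>0$, and $Z<1$ because $|\varphi|<1$ a.e.

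Let $\ell(x,y)$ be the logarithm in \eqref{eq:D}. It is finite $J$-a.e. It is
the log-ratio of $J$ to another probability density, so its negative part is
$J$-integrable. Because $J$ is symmetric and $q$ is even,
\[
D(\pi)=\iint J\,\frac{\ell(x,y)+\ell(y,x)}2
=\iint J\log\frac{J}{ZK}=-\log Z+\KL(J\|K).
\]
The final assertion follows from $-\log Z>1-Z$. \qed

\section{Proofs of Lemma~\ref{lem:blyth} and Theorem~\ref{thm:adm}}

\subsection{Proof of Lemma~\ref{lem:blyth}}

Suppose that $\hat p$ has $\Delta\ge0$ everywhere. Then $\log r$ is integrable
under each $\theta$, with mean $\Delta(\theta)\in[0,R_0]$. For $\pi=\pi_n$
with $H(\pi)<\infty$,
\[
\Phi\bigl(\pi(\theta),\pi(x)r\bigr)
=\Phi\bigl(\pi(\theta),\pi(x)\bigr)+\pi(x)(r-1)-\pi(\theta)\log r .
\]
Integrate against $\mu$, first in $(x,y)$ and then in $\theta$. The first term
gives $H(\pi)$. The second is $\mu$-integrable with integral at most $0$,
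since $\int r(x,y)q(y-x)\,dy\le1$. The third gives $-\int\pi\Delta\le0$. Thus
\[
\int\Phi\bigl(\pi_n(\theta),\pi_n(x)r\bigr)\,d\mu\le H(\pi_n)\to0 .
\]
Fatou's lemma gives $\int\Phi(1,r)\,d\mu=0$, so $r=1$ holds $\mu$-a.e. \qed

\subsection{Proof of Theorem~\ref{thm:adm}(i)}

By transience, $G=\sum_{n\ge0}Q^n1_B$ is finite everywhere, and $G=1_B+QG$.
The function $u=2-e^{-G}$ takes values in $[1,2]$, so \eqref{eq:doob} is a
predictive density with $\frac12\le r\le2$. Jensen's inequality gives
$Qu\le2-e^{-QG}\le u$, and the second inequality is strict on $B$. Since $X$
and $Y$ have the same law,
\[
\Delta(\theta)=\E_\theta\log u(Y)-\E_\theta\log Qu(X)
=\E_\theta\log\frac{u(X)}{Qu(X)}\ge0 .
\]
This is strict whenever $\Prob_\theta(X\in B)>0$, which holds for some
$\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:adm}(ii)}

Suppose that $\hat p\le C\pU$ and $\Delta\ge0$. The function $h=r-1$ is
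bounded, $h\ge-1$, and $\int h(x,y)q(y-x)\,dy=0$. Taylor's theorem gives
$\log r\le h-ch^2$ with $c=1/(2C^2)$. Hence $c\,\E_\theta h^2\le\E_\theta h$
for all $\theta$.

For real $u\in L^2$, put $v=f*u$ and $w(\theta,x)=u(\theta)-v(x)$. Then
\[
\int w^2\,d\mu=\|u\|_2^2-\|v\|_2^2=\En_1(u),\qquad \int v(x)^2h\,d\mu=0 .
\]
Therefore
\begin{align*}
c\int u(\theta)^2h^2\,d\mu
&\le\int\bigl(u(\theta)^2-v(x)^2\bigr)h\,d\mu
=\int\bigl(2u(\theta)w-w^2\bigr)h\,d\mu\\
&\le\frac c2\int u(\theta)^2h^2\,d\mu+\Bigl(\frac2c+1\Bigr)\En_1(u).
\end{align*}
All these integrals are finite, so $\int u(\theta)^2h^2\,d\mu\le C'\En_1(u)$.

Now choose $I_n$ so that
\[
m_n(\xi)=\frac{1_{\{1/n<|\xi|<1\}}}{I_n\,(1-|\varphi(\xi)|^2)}
\]
is a probability density, and let $u_n(x)=\int\cos(\xi\cdot x)\,m_n(\xi)\,d\xi$.
By \eqref{eq:CF}, $I_n\to\infty$. So $m_n$ concentrates at the origin and
$u_n\to1$ pointwise. By Plancherel's theorem, $u_n\in L^2$ and $\En_1(u_n)$ is
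a fixed multiple of $1/I_n$. Fatou's lemma gives $\int h^2\,d\mu=0$, so $r=1$
holds $\mu$-a.e. \qed

\subsection{Proof of Theorem~\ref{thm:adm}(iii)}

We construct priors for Lemma~\ref{lem:blyth}. In this subsection $C$ denotes
constants that depend only on $d$.

\emph{The priors.} The function $L$ is finite either everywhere or nowhere,
and \eqref{eq:test} forces the former. It is nonincreasing. By concavity of
the logarithm, $L(\rho)\ge L(1)\rho^{-2}>0$ for $\rho\ge1$. Put
$\gamma(t)=e^{td}L(e^t)$, so that \eqref{eq:test} reads
$\int_0^\infty dt/\gamma(t)=\infty$. Define
\[
w_n(t)=\frac{e^{-2(t-n)_+}}{\gamma(t)}1_{\{t\ge0\}},\qquad
W_n=\int w_n,\qquad
U_n(t)=\frac1{W_n}\int_t^\infty w_n,
\]
and let $\pi_n(x)=U_n(\log|x|)^2$, with $\pi_n(0)=1$.

For fixed $n$ we have $w_n(t)=O(e^{-td})$. So $W_n$ is finite, and $\pi_n$ is
positive, at most $1$, and $O(|x|^{-2d})$, hence integrable. Also
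$W_n\to\infty$, so $\pi_n\to1$ pointwise. Monotonicity of $L$ gives
$w_n(t+s)\ge e^{-(d+2)s}w_n(t)$ for $s\ge0$, and clearly $w_n\gamma\le1$.
These two facts give
\begin{equation}\label{eq:U}
0\le-U_n'\le(d+2)U_n\quad\text{a.e.},\qquad
\int U_n'(t)^2\gamma(t)\,dt\le\frac1{W_n}.
\end{equation}

\emph{The cost of one pair of points.} For $a\ge b>0$, the inequality
$b\log(a/b)\le a-b$ gives
\[
\Phi(a^2,b^2)+\Phi(b^2,a^2)=2(a^2-b^2)\log\frac ab
\le2(a-b)^2\Bigl(2+\log\frac ab\Bigr).
\]
Let $0<|x|<|y|$ and $\delta=\log(|y|/|x|)$. Take $a=U_n(\log|x|)$ and
$b=U_n(\log|y|)$. By \eqref{eq:U}, $\log(a/b)\le(d+2)\delta$. Bounding
$(a-b)^2$ by Cauchy--Schwarz, we get
\[
\Phi\bigl(\pi_n(x),\pi_n(y)\bigr)+\Phi\bigl(\pi_n(y),\pi_n(x)\bigr)
\le C(\delta+\delta^2)\int_{\log|x|}^{\log|y|}U_n'(t)^2\,dt .
\]

\emph{Summing over pairs.} In the integral $H(\pi_n)$, call the point of
smaller norm $x$ and the other $y=x+z$, so that $z=\pm\eps$. Tonelli's theorem
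gives
\[
H(\pi_n)\le C\int U_n'(t)^2\,\E\bigl[A(e^t,\eps)+A(e^t,-\eps)\bigr]dt,
\qquad
A(\rho,z)=\int_{|x|<\rho<|x+z|}(\delta+\delta^2)\,dx .
\]
We claim that $A(\rho,z)\le C\rho^d\log^2(1+|z|/\rho)$. By scaling, take
$\rho=1$. If $|z|\le\frac12$, the domain lies in the shell $1-|z|<|x|<1$,
which has volume at most $C|z|$, and there $\delta\le2|z|$. If $|z|>\frac12$,
use $\delta\le\log(1+|z|)+\log(1/|x|)$ and the square integrability of
$\log|x|$ on the unit ball. This proves the claim. Hence, by \eqref{eq:U},
\[
H(\pi_n)\le C\int U_n'(t)^2\gamma(t)\,dt\le C/W_n\to0,
\]
and Lemma~\ref{lem:blyth} proves (iii).

Finally, assume \eqref{eq:regular}. If the model is recurrent, \eqref{eq:CF}
gives $\int_{|\xi|<1}d\xi/L(1/|\xi|)=\infty$. In polar coordinates with
$\rho=1/|\xi|$, this is \eqref{eq:test}. If the model is transient, (i)
applies. \qed

\section{Proofs of Corollaries~\ref{cor:dim} and~\ref{cor:stable}}

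Choose $T$ with $\int_{|z|\le T}q>0$. Since $q$ is a density, there is $c>0$
such that, for $|\xi|\le1/T$,
\[
1-|\varphi(\xi)|^2=\int(1-\cos\xi\cdot z)\,q(z)\,dz
\ge\frac13\int_{|z|\le T}(\xi\cdot z)^2q(z)\,dz\ge c|\xi|^2 .
\]
By \eqref{eq:CF}, every model with $d\ge3$ is transient. The benchmark is then
inadmissible, by Theorem~\ref{thm:adm}(i) if $R_0<\infty$ and by
Section~\ref{sec:risk} otherwise.

Next suppose that $\Prob(|\eps|>t)\le\min(1,Ct^{-d})$. We have
\[
L(\rho)=\int_0^\infty\frac{2\log(1+s)}{1+s}\,\Prob(|\eps|>\rho s)\,ds .
\]
For $d=1$ this is $O(\rho^{-1})$. For $d=2$, splitting at $s=1/\rho$ shows
that it is $O(\rho^{-2}\log\rho)$. In both cases \eqref{eq:test} holds. Finite
variance implies the tail bound for $d\le2$ by Chebyshev's inequality. This
proves Corollary~\ref{cor:dim}.

The laws in Corollary~\ref{cor:stable} have bounded densities, tails
$\Prob(|\eps|>t)=O(t^{-\alpha})$, and $|\varphi(\xi)|^2=e^{-c|\xi|^\alpha}$,
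with $\alpha=1$ in the Cauchy case. They satisfy \eqref{eq:finite}. If
$\alpha<d$, the model is transient by \eqref{eq:CF} and
Theorem~\ref{thm:adm}(i) applies. In the remaining cases $d=1\le\alpha$, and
Corollary~\ref{cor:dim} applies. \qed

\section{Proof of Proposition~\ref{prop:gauss}}

Under $J^\pi$, the variables $X$ and $Y-X$ have densities $M^\pi$ and $q$. So
\eqref{eq:D} is their mutual information. They are jointly Gaussian and
independent across coordinates. In each coordinate the variances are $v+\tau$
and $2v$ and the covariance is $-v$, so the squared correlation is $s/2$. This
gives $D(\pi)=-\frac d2\log(1-s/2)$.

Here $\psi(\xi)=v|\xi|^2$. For $u=\sqrt{M^\pi}$, the function $|\hat u|^2$ is
the density of $\Xi\sim\mathcal N_d\bigl(0,I/\{4(v+\tau)\}\bigr)$. Therefore
\[
\En(u)=v\,\E|\Xi|^2=\frac{d\,s}4,\qquad
1-\En_1(u)=\E e^{-v|\Xi|^2}=\Bigl(1+\frac s2\Bigr)^{-d/2},
\]
as required. \qed

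\section{Proof of Theorem~\ref{thm:counter}}

\emph{1. The model.} Every mixture of exponential densities is ID
\citep{Goldie67,Steutel67}. We have $f\le1$, and Jensen's inequality gives
$\E\log(1+\eps)\le\sum_ka_k\log(1+N_k)<\infty$. So $R_0<\infty$ by
\eqref{eq:finite}. Since $f$ decreases on $(0,\infty)$ and vanishes elsewhere,
\begin{equation}\label{eq:decay}
f(z)\le1/|z|,\qquad q(z)\le f(|z|)\le1/|z|\qquad(z\ne0).
\end{equation}
For $s\ge1$ let $\Lambda(s)=\E[\log\eps;\,\eps\ge s]$. If
$N_{k-1}\le s<N_k$, the $k$th component alone gives
$\Lambda(s)\ge a_ke^{-1}\log N_k=2^{-k}/e$. Since $N_k\ge\exp(k^4)$,
\begin{equation}\label{eq:slow}
s^{1/16}\Lambda(s)\to\infty\qquad(s\to\infty).
\end{equation}

\emph{2. Recurrence.} The probability that $\eps$ or $\eps'$ comes from a
component of index greater than $k$ is at most $2\sum_{j>k}a_j\le2N_k^{-4}$.
On the complementary event, $\eps-\eps'$ has conditional second moment at most
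$4N_k^2$. So, for $|\xi|\le N_k^{-3}$,
\[
1-|\varphi(\xi)|^2=\E\bigl[1-\cos\xi(\eps-\eps')\bigr]
\le2N_k^2\xi^2+4N_k^{-4}\le6N_k^{-4}.
\]
The integral in \eqref{eq:CF} is thus at least $N_k/3$ for every $k$, and the
model is recurrent.

\emph{3. The cost.} Take $\kappa\le1/32$. The ratio $r$ is at least $1-\eta$
and at least $\eta g/q$. Hence
\begin{equation}\label{eq:split}
\log r(X,Y)\ge-2\eta(X)+\log_+\frac{\eta(X)g(Y)}{q(Y-X)} .
\end{equation}
Fix $\theta$, and put $m=1+|\theta|$ and $t=m/\kappa\ge32$. We claim that
\[
\E_\theta\,\eta(X)\le10\kappa m^{-1/2}\le10\,t^{-1/2}.
\]
For $|\theta|\le1$ this follows from $\eta\le\kappa$. Otherwise let
$b=|\theta|/2\ge m/4$. On $|x|\ge b$ we have $\eta\le\kappa b^{-1/2}$. On
$|x|<b$ we have $f(x-\theta)\le1/b$ by \eqref{eq:decay}, while
$\int_{-b}^b\eta\le4\kappa b^{1/2}$. The total is at most
$5\kappa b^{-1/2}$, which proves the claim.

\emph{4. The gain.} On the event $\{\eps'\le1,\ \eps\ge t^8\}$ we have
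$1+|X|\le4\eps$, $1+|Y|\le2m$ and $|Y-X|\ge\eps/2$. By \eqref{eq:decay}, on
this event
\[
\frac{\eta(X)g(Y)}{q(Y-X)}
\ge\frac{\kappa}{2\sqrt\eps}\cdot\frac1{8m^2}\cdot\frac\eps2
=\frac{\sqrt\eps}{32\kappa t^2}\ge\eps^{1/4}.
\]
Taking expectations in \eqref{eq:split} gives
\[
\Delta(\theta)\ge\tfrac14\Prob(\eps'\le1)\,\Lambda(t^8)-20\,t^{-1/2}.
\]
By \eqref{eq:slow}, the right side is positive for all $t$ above some $t_0$
that depends only on $f$. Since $t\ge1/\kappa$ for every $\theta$, any
$\kappa<\min(1/32,1/t_0)$ gives $\Delta(\theta)>0$ for all $\theta$. \qed

\end{document}
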